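# Two-Sided Bounds with Optimal Exponent for the Impulse Response Error under I.I.D. Input

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear time-invariant system starts from rest and receives $N$ i.i.d. sub-Gaussian inputs with no atom at zero. Its output is observed in white Gaussian noise of known variance $\sigma^2$. From these data we compute upper and lower bounds on the squared error of the least-squares model over the first $K=\kappa N$ taps. With probability tending to one uniformly over all systems, they hold for all orders $m\le\min\{K,(1-c)N\}$ at once, where $c>0$ is fixed. If $\rho,\gamma\ge\sigma$ bound the $H_2$ and $H_\infty$ norms of the first $N$ taps, and $\gamma/\sigma$ is at most polynomial in $N$, the gap between the bounds is at most

$$N^{\varepsilon}\min\Big\{\rho^2,\ \frac{\rho\,\sigma^{1-\kappa}\gamma^{\kappa}}{\sqrt{N-K+1}}\Big\}$$

for any prescribed $\varepsilon>0$. When $K-m\ge cN$ and $\rho\le\gamma\le\rho\sqrt N$, this is minimax optimal up to an arbitrarily small power of $N$.

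## 1 Introduction

An identified model is useful for robust design only if its distance from the plant can be assessed. For a finite impulse response model, this distance includes the energy of all the taps that were left out. That energy must be inferred from the record that produced the model.

Beheshti and Dahleh [1], [2] infer it from the output error. For i.i.d. input, Theorem 2 of [1] bounds the impulse response error of a model of order $m$ from both sides. At a fixed confidence level, the bounds have relative gap at least of order $k/\sqrt N$. Here $k$ is $m$ plus the largest $H_\infty$ norm of a truncation of the system. The confidence therefore depends on an unknown quantity, and the bounds do not meet once the order or the gain reaches $\sqrt N$. One lightly damped mode of unit energy can have such a gain.

Other work treats neighboring questions. Stochastic embedding [11] places a prior on the unmodeled dynamics. The finite-sample methods of [4], [6] give confidence regions for modeled parameters, or detect undermodeling. The analyses [8], [17] bound the estimation error from above. In regression with independent isotropic rows and dimension proportional to $N$, signal energy can be estimated at rate $N^{-1/2}$ over a whole $\ell_2$ ball [7], [12], [13], [19]. The rows of a convolution matrix are dependent, and we know of no earlier determination of the corresponding rate.

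We determine its exponent. Suppose the error is measured over a fixed fraction $\kappa\in(0,1)$ of the record. Then the gain $\gamma$ enters as $\gamma^\kappa$ rather than linearly, and the order does not enter at all. The bounds require no knowledge of the system. Over the unit $\ell_2$ ball with unit noise, the optimal gap is $N^{-(1-\kappa)/2+o(1)}$. Thus converging bounds exist without any restriction on the gain, but the rate known for independent rows cannot be attained.

Several ingredients are borrowed. Exponential damping is a classical device in deconvolution. Keeping only some pairs of resolution levels is the hyperbolic truncation used for bilinear functionals in [16]. Our correlation statistic adapts those of [7], [13], and Section 4.2 combines the ideas of sample splitting and the jackknife. Lemma 5 follows the usual route to local limits of random analytic functions [18].

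## 2 Problem Statement

Vectors are indexed by $0,\dots,N-1$. Let $T_v$ be the $N\times N$ lower triangular Toeplitz matrix with first column $v$. We observe $u$ and

$$y=Th+w,\qquad T=T_u. \tag{1}$$

The following assumptions hold throughout.

- The $u_t$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one, and $P(u_0=0)=0$. Gaussian and $\pm1$ inputs qualify.
- The noise $w\sim\mathcal N(0,\sigma^2I)$ is independent of $u$, and $\sigma>0$ is known.
- The vector $h\in\mathbb R^N$ of the first $N$ taps is deterministic and arbitrary. It may change with $N$.

Write $\|x\|$ for the Euclidean norm, $x(z)=\sum x_kz^k$, and $\|x\|_*=\max_{|z|=1}|x(z)|$ for the $H_\infty$ norm. Then $\|x\|\le\|x\|_*\le\sqrt N\|x\|$, and every Toeplitz or Hankel matrix formed from $x$ has operator norm at most $\|x\|_*$. The vector $x_W$ agrees with $x$ on $W$ and vanishes elsewhere. The matrix $P_k$ projects onto the first $k$ coordinates.

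The least-squares model of order $m$ is $\hat h_m=G_m(u)y$, where

$$G_m(v)=(P_mT_v^TT_vP_m)^{-1}P_mT_v^T.$$

The inverse is taken on the range of $P_m$, and $G_0=0$. The error with horizon $K\ge m$ is

$$E_{m,K}=\|\hat h_m-P_Kh\|^2 .$$

The subspace impulse response error and the impulse response error of [1] are the cases $K=m$ and $K=N$.

**Model Quality Evaluation.** Put $\rho=\max\{\sigma,\|h\|\}$, $\gamma=\max\{\sigma,\|h\|_*\}$, $\kappa=K/N$ and

$$\Psi_K(\rho,\gamma,\sigma)=\min\Big\{\rho^2,\ \frac{\rho\,\sigma^{1-\kappa}\gamma^\kappa}{\sqrt{N-K+1}}\Big\}. \tag{2}$$

Section 4 constructs bounds on $E_{m,K}$ whose gap is governed by $\Psi_K$ (Theorem 1). Section 5 proves the matching lower bound for $K-m\ge cN$ (Theorem 2).

**Notation.** Let $\ell=\log N$, and assume $N$ is large. Constants may depend on the input law and on fixed parameters, but not on $N,h,\sigma,m,K$. An event is *overwhelming* if it fails with probability $O(N^{-p})$ for every $p$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\eta Y$ is overwhelming for every $\eta>0$. Polynomially many such bounds hold simultaneously. Transposition never includes conjugation.

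For intervals $W$ we have

$$\|u_W\|_*\prec\sqrt{|W|},\quad \|w_W\|_*\prec\sigma\sqrt{|W|},\quad \|y_W\|_*\prec\gamma\sqrt{|W|},\quad y_t\prec\rho. \tag{3}$$

At a fixed frequency these are sub-Gaussian tail bounds, because $y=T_hu+w$. By Bernstein's inequality for polynomials, $O(N)$ frequencies determine $\|\cdot\|_*$ within a factor of two. The same argument gives (3) in every $L^p$, with a factor $C_p\sqrt\ell$.

## 3 Impulse Response Error

The data carry two kinds of information about $E_{m,K}$. Deconvolution recovers $P_Kh$ up to a remainder, and a smaller remainder costs more noise. Correlation with the input estimates quadratic forms in $h$, with an error proportional to $\gamma$. We will apply correlation only to the remainder of the deconvolution.

### 3.1 Damped Deconvolution

We divide by $u(z)$ on a curve that avoids its zeros.

**Lemma 1.** *Fix $0<b<b'$. There is a deterministic countable family $\mathcal C(b,b')$ of closed curves $\Gamma$ in the annulus $N^{-b'}\le|z|^N\le N^{-b}$, each winding once around zero, such that*

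$$\int_\Gamma|x(z)|^2|dz|\le C\|x\|^2\quad\text{for every polynomial }x, \tag{4}$$

*and $\sqrt N\prec\sup_{\Gamma}\min_{z\in\Gamma}|u(z)|$.*

*Proof.* Use the coordinate $z=e^{-\zeta\ell/N}$ and put $r=\min\{b/20,b'-b\}$. Cut one period of the strip $b\le\Re\zeta\le b+r$ into rectangles $Q_j$ with heights in $[r/2,r]$, indexed cyclically. Choose a horizontal segment across each $Q_j$ and a vertical segment across each $Q_j\cup Q_{j+1}$, at rational positions. Following these segments alternately gives a closed staircase. The family consists of the images of these staircases, oriented counterclockwise.

Each curve lies at distance comparable to $\ell/N$ from the unit circle. It has length $O(\ell/N)$ in every sector of angle $\ell/N$. Arc length on it is therefore a Carleson measure with bounded constant, and Carleson's embedding theorem [10] gives (4).

Let $f(\zeta)=u(e^{-\zeta\ell/N})$, and fix distinct $x_1,\dots,x_{2p}\in[b,b+r]$. For real $s$,

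$$(f(x_i+\mathrm is))_i=\sum_tu_te^{-\mathrm ist\ell/N}a_t,\qquad a_t=(e^{-x_it\ell/N})_i.$$

The matrix $(\ell/N)\sum a_ta_t^T$ tends to the positive definite matrix $(1/(x_i+x_j))_{ij}$. The covariances of the real and imaginary parts add up to $\sum a_ta_t^T$. By Weyl's inequality, one of them has $p$ eigenvalues at least $c_pN/\ell$. Projecting onto the corresponding eigenvectors gives $X=\sum u_tb_t\in\mathbb R^p$ with

$$\|b_t\|\le\sqrt{2p},\qquad \sum b_tb_t^T\succeq c_p(N/\ell)I.$$

Esseen's inequality [9] states that

$$P(\|X\|\le R)\le C_pR^p\int_{\|\omega\|\le1/R}|\mathbb Ee^{\mathrm i\omega^TX}|\,d\omega.$$

Since $|\mathbb Ee^{\mathrm isu_0}|\le e^{-s^2/4}$ near zero, the right side is at most $C_p(R^2\ell/N)^{p/2}$ for large $R$. Take $R=\sqrt{2p}\,N^{1/2-\eta}$ with $\eta$ small and $p$ arbitrarily large. With overwhelming probability, every $Q_j$ then contains a point $\zeta_j$ with $|f(\zeta_j)|\ge N^{1/2-\eta}$.

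We now use Cartan's estimate [14, Lecture 11]. If $f$ is analytic and $|f|\le M$ on $|\zeta-\zeta_j|\le2eR$, then

$$|f(\zeta)|\ge|f(\zeta_j)|\big(|f(\zeta_j)|/M\big)^{C_0}\qquad(|\zeta-\zeta_j|\le R)$$

outside discs whose radii sum to at most $R/24$. The constant $C_0$ is absolute.

Take $R=3r$. The larger disc lies in $\Re\zeta>0$, so (3) permits $M=N^{1/2+\eta}$. The smaller disc contains $Q_j\cup Q_{j+1}$. The exceptional diameters sum to at most $r/4$, so both segments can avoid the exceptional discs. By continuity, moving the segments to rational positions loses at most a factor of two. Hence $|u|\ge\frac12N^{1/2-(2C_0+1)\eta}$ on some curve of the family. ∎

Let $K\le n\le N$, and let $v\in\mathbb C^N$ satisfy $\mu=\min_\Gamma|v|>0$. Define matrices $M(v)$ and $R(v)$ by

$$(M(v)x)_k=\frac{\mathbf 1_{k<K}}{2\pi\mathrm i}\int_\Gamma\frac{(P_nx)(z)}{v(z)}\,\frac{dz}{z^{k+1}},\qquad R(v)=P_K-M(v)T_v. \tag{5}$$

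**Lemma 2.** *For $\Gamma\in\mathcal C(b,b')$ we have $R(v)=P_KR(v)P_n$ and*

$$\|M(v)\|\le C\mu^{-1}N^{b'K/N},\qquad \|R(v)\|\le C\mu^{-1}\|v\|_*N^{-b(n-K)/N}.$$

*Proof.* The first claim follows from $P_nT_v=P_nT_vP_n$. For a vector $a$, put $\tilde a(z)=\sum_{k<K}a_kz^{K-1-k}$. For $x=P_nx$, write

$$v(z)x(z)=(P_nT_vx)(z)+z^nt(z),\qquad \|t\|\le\|v\|_*\|x\|.$$

Cauchy's formula gives

$$a^TMx=\frac1{2\pi\mathrm i}\int_\Gamma\frac{\tilde a\,x}{v}z^{-K}dz,\qquad a^TRx=\frac1{2\pi\mathrm i}\int_\Gamma\frac{\tilde a\,t}{v}z^{n-K}dz.$$

Apply Cauchy–Schwarz and (4). ∎

As a first consequence, let $m\le(1-c)N$ and take $n=N$, $K=m$, $b'=2b$. On a curve supplied by Lemma 1, $\|R(u)\|\prec N^{-bc}$. Hence, with overwhelming probability, $\|x\|\le2\|M(u)\|\|Tx\|$ for all $x=P_mx$. Since $b>0$ is arbitrary,

$$\|G_m(u)\|\prec N^{-1/2},\qquad \|\hat h_m\|\prec\rho,\qquad E_{m,K}\prec\rho^2. \tag{6}$$

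See [15] for earlier results on the smallest singular value of rectangular random Toeplitz matrices.

### 3.2 Correlation with a Block of the Input

Extend $h$ and $y$ by zero outside $[0,N)$. Let $S$ be the $N\times N$ unit delay matrix and $D=\lceil10\ell\rceil$.

**Lemma 3.** *Let $I\subset[0,N)$ be an interval of length $L\ge3$. Let $B$ and $H$ be complex matrices that depend only on the inputs outside $I$.*

*(a) Suppose $B$ is supported on $W\times W$ for an interval $W\subset[0,N)$ with $\max W+\max I+DL<N$. Let $\max\{|W|,L\}\le r\le N$. There is a statistic $X_I(B)$ such that*

$$X_I(B)-h^TBh\prec\|B\|\rho\gamma\,rL^{-3/2}.$$

*(b) Suppose $H=HP_n$ and $n+\max I\le N$. Put*

$$Z_I=\sum_{i\in I}u_i(S^T)^iy,\qquad H^I=\frac1L\sum_{i\in I}(S^T)^iH(S^T)^i.$$

*Then*

$$y^THh=L^{-1}y^THZ_I-h^TH^ITh+O_\prec(\|H\|\rho\gamma N/L).$$

*Proof.* Normalize $\|B\|=\|H\|=1$. Let $\mathbb E_I$ denote expectation over $u_I$ alone.

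*The mean in (a).* For distinct $i,j\in I$,

$$\mathbb E_I[u_iu_jy_{i+k}y_{j+l}]=h_kh_l+h_{k+i-j}h_{l+j-i}. \tag{7}$$

The second term comes from the Toeplitz structure and must be removed. Let $\lambda$ be the distribution of $i-j$ for a uniform ordered pair of distinct elements of $I$. Its Fourier transform is

$$\frac{|\sum_{j\in I}e^{\mathrm ij\theta}|^2-L}{L(L-1)}\in[-\tfrac12,1].$$

With $e_0$ the unit impulse on $\mathbb Z$, set $s=(e_0-\lambda)/2$ and $g=\frac12\sum_{j=0}^{D-1}s^{*j}$. Then

$$g*(e_0+\lambda)=e_0-s^{*D},\qquad\|g\|_1\le D/2,\qquad\|s^{*D}\|_1\le(2DL+1)(3/4)^D\le1/N.$$

Define $\tilde B_{kl}=\sum_\tau g_\tau B_{k-\tau,l+\tau}$. This matrix has norm at most $D/2$, and its indices lie in $W'=W+[-DL,DL]$. With $Y_i=(y_{i+k})_{k\in W'}$, put

$$X_I(B)=\frac1{L(L-1)}\sum_{i\ne j\in I}u_iu_jY_i^T\tilde BY_j.$$

No output index here exceeds $N-1$. Let $\psi(\tau)=\sum B_{kl}h_{k+\tau}h_{l-\tau}$, so that $|\psi|\le\rho^2$. By (7),

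$$\mathbb E_IX_I(B)=\sum_\tau(e_0-s^{*D})_\tau\psi(\tau)=h^TBh+O(\rho^2/N).$$

*The fluctuation in (a).* The moment form of the Efron–Stein inequality [3] is

$$\|f-\mathbb E_If\|_{L^p}\le C_p\Big\|\Big(\sum_{i\in I}|f-f^{(i)}|^2\Big)^{1/2}\Big\|_{L^p},\qquad p\ge2,$$

where $f^{(i)}$ has $u_i$ resampled. For polynomials of degree at most four, Taylor's formula reduces this to bounding $\sum_{i\in I}\sum_{k=1}^4|\partial_i^kf|^2$. Below, $\lesssim$ hides a random factor that is polylogarithmic in every $L^p$. Markov's inequality converts the resulting moment bounds to $\prec$.

Let $Z=\sum u_iY_i$, and let $y'$ be the restriction of $y$ to $W'+I$. By (3), $\|y'\|\lesssim\rho\sqrt r$ and $\|y'\|_*\lesssim\gamma\sqrt r$. The vector $Z$ is a correlation of $u_I$ with $y'$. Also $\partial_iy=S^ih$, and the Jacobian of $y$ has norm at most $\gamma$. Therefore

$$\|Z\|\lesssim\rho\sqrt{rL},\qquad \|\partial_iZ\|\lesssim\rho\sqrt r,\qquad \|\partial_i^2Z\|\le2\rho,$$

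$$\|\operatorname{Jac}Z\|\le\|y'\|_*+\gamma\|u_I\|_*\lesssim\gamma\sqrt r. \tag{8}$$

Now $L(L-1)X_I(B)=Z^T\tilde BZ-\sum_ju_j^2Y_j^T\tilde BY_j$. The first term has gradient norm $\lesssim\rho\gamma r\sqrt L$. The second has gradient norm

$$\lesssim\rho^2r\sqrt L+L\rho\gamma\sqrt r\lesssim\rho\gamma r\sqrt L.$$

For both terms, every derivative $\partial_i^k$ with $k\ge2$ is $\lesssim\rho^2r$. The total fluctuation is therefore $\prec\rho\gamma r\sqrt L$. Division by $L(L-1)$ proves (a).

*Part (b).* Let $f=L^{-1}y^THZ_I-y^THh-h^TH^Iy$. Substitute $y=\mathbb E_Iy+\sum_{j\in I}u_jS^jh$ and use $H(S^T)^iS^i=H$. This gives

$$\mathbb E_If=\frac{\mathbb Eu_0^3}{L}\sum_{i\in I}(S^ih)^THh=O(\rho^2).$$

The bounds in and above (8) hold for $Z_I$ with $r=N$. They give $\|\nabla f\|\lesssim\rho\gamma N/L$, and $|\partial_i^kf|\lesssim\rho^2\sqrt N/L$ for $k\ge2$. Thus $f\prec\rho\gamma N/L$. Finally, $h^TH^Iw\prec\rho\sigma$, since this variable is Gaussian given $u$. ∎

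### 3.3 The Size of the System

The following statistics replace prior knowledge of $\rho$ and $\gamma$. The second maximum runs over intervals $W\subset[0,N)$.

$$\hat\rho=\max\{\sigma,\max_t|y_t|\},\qquad \hat\gamma=\max\{\sigma,\max_W|W|^{-1/2}\|y_W\|_*\}. \tag{9}$$

**Lemma 4.** *We have $\hat\rho\prec\rho$ and $\hat\gamma\prec\gamma$. For each $\varepsilon>0$, both $\rho\le N^\varepsilon\hat\rho$ and $\gamma\le N^\varepsilon\hat\gamma$ hold with probability $1-o(1)$, uniformly in $h$ and $\sigma$.*

*Proof.* The first statement is (3). For the second, we show that for fixed $\eta>0$, uniformly in deterministic $a\in\mathbb C^N$,

$$P\Big(\max_t|(Ta)_t|\ge N^{-2\eta}\|a\|\Big)\to1. \tag{10}$$

Let $\|a\|=1$ and $s_k=\|P_{k+1}a\|$, with $s_{-1}=0$.

Suppose first that some $k$ has $s_k\ge\max\{N^{-\eta},\ell s_{k-1}\}$. Then $|a_k|\ge s_k/2$, and $(Ta)_k-u_0a_k$ has $L^2$ norm at most $s_k/\ell$. Since $u_0\ne0$ almost surely, $|(Ta)_k|\ge s_k/\sqrt\ell$ with probability $1-o(1)$.

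Otherwise, the sequence $s_k$ visits every interval $[\ell^jN^{-\eta},\ell^{j+1}N^{-\eta})$ with $j\ge0$ and $\ell^jN^{-\eta}\le1$. Using every second interval, we find on the order of $\ell/\log\ell$ disjoint blocks of $a$, each of norm at least $N^{-\eta}$. Their contributions to $(Ta)_{N-1}$ are independent. Either in their real parts or in their imaginary parts, at least half of them have variance at least $N^{-2\eta}/2$.

By the Paley–Zygmund inequality, each of these real variables gives probability at most $1-c_1$ to every interval of length $N^{-\eta}$. The Kolmogorov–Rogozin inequality [9] says that a sum of $\nu$ such independent variables gives any such interval probability at most $C/\sqrt{c_1\nu}$. This proves (10).

Taking $a=h$ in (10), and removing the noise by (3), proves the claim for $\rho$.

For $\gamma$, choose $\theta$ with $|h(e^{\mathrm i\theta})|=\|h\|_*$. Put

$$\phi_t=\sum_{k\le t}h_ke^{\mathrm ik\theta},\qquad a^{(r)}_t=r^{-1/2}\sum_{j=0}^{r-1}h_{t-j}e^{-\mathrm ij\theta}.$$

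Then $|a^{(r)}_t|=r^{-1/2}|\phi_t-\phi_{t-r}|$. Let $\bar\phi_r$ be the mean of $\phi_{N-r},\dots,\phi_{N-1}$. Cauchy–Schwarz gives $|\bar\phi_r-\bar\phi_{2r}|\le\|a^{(r)}\|$, and $|\bar\phi_r|\le\|a^{(r)}\|$ for $r\ge N$. Since $|\bar\phi_1|=\|h\|_*$, some dyadic $r\le2N$ has $\|a^{(r)}\|\ge\|h\|_*/(3\ell)$.

Causal convolutions commute, so

$$|(Ta^{(r)})_t|\le|W|^{-1/2}\|(y-w)_W\|_*,\qquad W=(t-r,t]\cap[0,N).$$

Now apply (10) and (3). ∎

## 4 Bounds on the Impulse Response Error

Fix $c\in(0,1)$, $A>0$ and $0<\varepsilon<1/10$. Set

$$q=N^\varepsilon,\qquad n=N-\lfloor N/\ell\rfloor,\qquad\Delta=\lfloor N^{1-3\varepsilon}\rfloor,\qquad L=\lfloor N^{1-4\varepsilon}\rfloor.$$

Let $m\le\min\{K,(1-c)N\}$. In the first two steps $K\le n$, and $J\ge1$ is a fixed integer.

### 4.1 Step One: Using the Deconvolved Output

Put $u^\circ=u-P_{2\Delta}u$ and

$$\mathcal B=\{v\in\mathbb C^N:\|v-u^\circ\|_*<N^{1/2-\varepsilon}\}.$$

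By (3), $\|u-u^\circ\|_*\prec N^{1/2-3\varepsilon/2}$. The maximum principle then shows that Lemma 1 also holds for $u^\circ$.

For $1\le j\le J$, take the first curve in an enumeration of $\mathcal C(j\varepsilon,(j+1)\varepsilon)$ on which $\min|u^\circ|$ is at least half its supremum over the family. These curves depend only on $u^\circ$. Let $M_j(v)$ and $R_j(v)$ be the corresponding matrices (5), and put $M_0=0$, $R_0=P_K$.

With overwhelming probability, $M_j$, $R_j$ and $G_m$ are holomorphic on $\mathcal B$, and uniformly there

$$\|M_j\|\prec N^{-1/2}q^{(j+1)\kappa},\qquad\|R_j\|\prec q^{-j(1-\kappa)},\qquad\|G_m\|\prec N^{-1/2}. \tag{11}$$

The first two bounds follow from Lemma 2 and $N^{(N-n)/N}\le e$. For the third, the inverse Gram matrix at $u$ has norm $\prec1/N$ by (6), whereas $\|T_v^TT_v-T^TT\|\prec N^{1-\varepsilon}$. A Neumann series therefore applies.

Define the matrix functions

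$$Q=\sum_{j=1}^J(M_j-M_{j-1})^TM_{J+1-j},\qquad H=G_m^TR_J,$$

$$B=R_J^TP_K+\sum_{j=1}^J(R_{j-1}-R_j)^TR_{J+1-j}.$$

Then $B=P_nBP_n$ and $H=HP_n$. With $\vartheta=q^{-J(1-\kappa)}$, (11) gives

$$\|Q\|+\|G_m^TM_J\|\prec N^{-1}q^{(J+3)\kappa},\qquad\|B\|\prec\vartheta,\qquad\|H\|\prec\vartheta N^{-1/2}. \tag{12}$$

Evaluate these matrices at $v=u$. Since $M_jT=P_K-R_j$, telescoping gives $T^TQT=P_K-B$. Consequently

$$E_{m,K}=\|\hat h_m\|^2+(Th)^TQ(Th)-2y^TG_m^TM_JTh+h^TBh-2y^THh.$$

We estimate the first three terms by

$$E^\circ=\|\hat h_m\|^2+y^TQ'y-\sigma^2\operatorname{tr}Q',\qquad Q'=Q-2G_m^TM_J.$$

The error of this estimate is $(Th)^T(Q'+Q^T)w+w^TQ'w-\sigma^2\operatorname{tr}Q'$. Condition on $u$ and apply the tail bounds for Gaussian linear and quadratic forms. Using $\|Th\|\prec\rho\sqrt N$, $\|Q'\|_F\le\sqrt N\|Q'\|$ and $\sigma\le\rho$, we obtain

$$E_{m,K}=E^\circ+h^TB(u)h-2y^TH(u)h+O_\prec(N^{3\varepsilon-1/2}\rho\sigma q^{J\kappa}). \tag{13}$$

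### 4.2 Step Two: Estimating the Remainders

Lemma 3 does not yet apply, because $B(u)$ and $H(u)$ depend on the whole input. We approximate them by sums of matrices, each of which ignores one block.

Let $d=\lceil2/\varepsilon\rceil$. For $1\le a\le d$, define the *early* blocks $I_a=[(a-1)L,aL)$ and the *late* blocks $I'_a=\Delta+I_a$. These blocks are disjoint and lie in $[0,2\Delta)$. For $\alpha\subset\{1,\dots,d\}$, put

$$u_\alpha=\sum_{a\in\alpha}u_{I_a},\qquad u'_\alpha=\sum_{a\in\alpha}u_{I'_a}.$$

Let $\mathcal B'$ be the ball concentric with $\mathcal B$ and of half its radius. With overwhelming probability, every holomorphic matrix function $\Phi$ on $\mathcal B'$ satisfies

$$\Big\|\Phi(u)-\sum_{\alpha\ne\emptyset}(-1)^{|\alpha|+1}\Phi(u-u_\alpha)\Big\|\le\frac1N\sup_{\mathcal B'}\|\Phi\|, \tag{14}$$

and likewise with $u'_\alpha$.

To prove this, note that $\|u_{I_a}\|_*\prec N^{1/2-2\varepsilon}$. Hence $u-\sum t_au_{I_a}\in\mathcal B'$ whenever all $|t_a|\le2N^{\varepsilon/2}$. Up to sign, the difference in (14) is

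$$\int_{[0,1]^d}\partial_{t_1}\cdots\partial_{t_d}\Phi\Big(u-\sum t_au_{I_a}\Big)dt.$$

Cauchy's estimate bounds the integrand by $N^{-d\varepsilon/2}\sup\|\Phi\|$, which proves (14).

In what follows, a matrix whose defining formula is singular is set to zero. This convention introduces no dependence on the omitted blocks.

**Quadratic forms.** Suppose $\Phi$ is supported on $[0,N-\Delta)^2$, and the function $\Phi(\cdot)$ is determined by the inputs outside the early blocks. Define

$$\mathcal X(\Phi)=\sum_{\alpha\ne\emptyset}(-1)^{|\alpha|+1}X_{I_{\min\alpha}}\big(\Phi(u-u_\alpha)\big).$$

The matrix $\Phi(u-u_\alpha)$ does not depend on the block $I_{\min\alpha}$, and $(d+D)L<\Delta$. Lemma 3(a) with $r=N$, together with (14), gives

$$\mathcal X(\Phi)-h^T\Phi(u)h\prec N^{6\varepsilon-1/2}\rho\gamma\sup_{\mathcal B'}\|\Phi\|. \tag{15}$$

This applies to $\Phi=B$.

**The cross term.** For nonempty $\alpha$, write $I'=I'_{\min\alpha}$ and

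$$\Phi_\alpha(v)=H(v-u'_\alpha)^{I'}\,T_v.$$

By (12), this function is holomorphic on $\mathcal B'$ with norm $\prec\vartheta$. It is determined by $u^\circ$ and the late blocks. Its nonzero rows have index below $N-\min I'\le N-\Delta$. Since $T_v$ is lower triangular, its nonzero columns have index below $n+2\Delta\le N-\Delta$. Thus (15) applies to $\Phi_\alpha$.

Set

$$\mathcal Y=\sum_{\alpha\ne\emptyset}(-1)^{|\alpha|+1}\Big[L^{-1}y^TH(u-u'_\alpha)Z_{I'_{\min\alpha}}-\mathcal X(\Phi_\alpha)\Big].$$

Apply (14) to $H$ with the late blocks, then Lemma 3(b) to each summand, and then (15) to each $\Phi_\alpha$. The result is

$$\mathcal Y-y^TH(u)h\prec N^{6\varepsilon-1/2}\rho\gamma\vartheta.$$

By (13), the statistic $\hat E^{(J)}_{m,K}=\Re(E^\circ+\mathcal X(B)-2\mathcal Y)$ therefore satisfies

$$\hat E^{(J)}_{m,K}-E_{m,K}\prec N^{6\varepsilon-1/2}\rho\,\big(\sigma q^{J\kappa}+\gamma q^{-J(1-\kappa)}\big). \tag{16}$$

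### 4.3 Step Three: Upper and Lower Bounds

It remains to balance the two terms in (16) and to treat the last taps. Put $\hat\sigma=\max\{\sigma,N^{-A}\hat\gamma\}$.

**Theorem 1.** *Under the assumptions of Section 2, fix $c,\varepsilon\in(0,1)$ and $A>0$. There are statistics $\hat E_{m,K}$, computed from $(u,y,\sigma)$, and a sequence $\delta_N\to0$ with the following property. For every $h\in\mathbb R^N$ and $\sigma>0$, with probability at least $1-\delta_N$,*

$$\hat E_{m,K}-\hat W_K\le\|\hat h_m-P_Kh\|^2\le\hat E_{m,K}+\hat W_K,\qquad \hat W_K=N^\varepsilon\Psi_K(\hat\rho,\hat\gamma,\hat\sigma),$$

*simultaneously for all $1\le K\le N$ and $0\le m\le\min\{K,(1-c)N\}$. If $\gamma\le N^A\sigma$, then on the same event*

$$\hat W_K\le N^{2\varepsilon}\Psi_K(\rho,\gamma,\sigma).$$

*Proof.* It suffices to obtain the factor $N^{11\varepsilon}$ and then rescale $\varepsilon$.

Choose $J$ so that $q^{J-1}\le\hat\gamma/\hat\sigma<q^J$. Only the values $1\le J\le A/\varepsilon+1$ can occur, and (16) holds for all of them and all $(m,K)$ at once. For $K\le n$, take $\hat E_{m,K}=\hat E^{(J)}_{m,K}$. On the event of Lemma 4, its error is at most

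$$N^{9\varepsilon-1/2}\hat\rho\,\hat\sigma^{1-\kappa}\hat\gamma^\kappa.$$

For $K>n$, write $E_{m,K}=E_{m,n}+\sum_{n\le k<K}h_k^2$ and $r_0=N-K+1$. If $r_0\le\ell^3$, estimate the sum by zero. Otherwise divide its range into the intervals

$$W_r=\{k\in[n,K):r\le N-k<2r\},\qquad r=r_0,2r_0,4r_0,\dots$$

Apply Lemma 3(a) to the coordinate projection onto each nonempty $W_r$, with $I=[0,\lfloor r/\ell^2\rfloor)$. In both cases the sum is estimated with error $\prec\rho\gamma/\sqrt{r_0}$.

Adding $\hat E_{m,n}$ gives a total error of at most $N^{10\varepsilon}\hat\rho\hat\gamma/\sqrt{r_0}$. Here $1-\kappa\le1/\ell$, so $\hat\gamma\le e^A\hat\sigma^{1-\kappa}\hat\gamma^\kappa$. We have now obtained the second term of (2) for every $K$.

Whenever the first term attains the minimum in $\Psi_K(\hat\rho,\hat\gamma,\hat\sigma)$, replace $\hat E_{m,K}$ by zero and use (6) and Lemma 4.

Finally, if $\gamma\le N^A\sigma$, then $\hat\sigma\prec\sigma$. The last assertion follows from Lemma 4, because $\Psi_K$ is nondecreasing in each argument and homogeneous of degree two. ∎

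**Rate of Convergence.** Fix $\kappa\in(0,1)$. Let $\rho=1$, and let the unmodeled energy be of order one. The table compares the factor $k/\sqrt N$ of [1] with the present gap, omitting arbitrarily small powers of $N$. Unless a row says otherwise, $\sigma=\gamma=1$ and $m$ is fixed.

| Regime | Factor in [1] | Theorem 1, horizon $\kappa N$ |
|---|---|---|
| $\sqrt N\le m\le\kappa N$ | does not vanish | $N^{-1/2}$ |
| $\gamma=N^a$, $0<a<1/2$ | $N^{a-1/2}$ | $N^{a\kappa-1/2}$ |
| $\gamma=\sqrt N$ | does not vanish | $N^{-(1-\kappa)/2}$ |
| $\sigma=N^{-s}$, $s>0$ | $N^{-1/2}$ | $N^{-1/2-s(1-\kappa)}$ |

## 5 Optimality of the Bounds

A zero of $u(z)$ inside the unit disc defines a growing impulse response that the input barely excites. We first show that such zeros are plentiful at every relevant depth.

**Lemma 5.** *Fix $b>r>0$. Call $\theta\in(2\pi/N)\mathbb Z\cap[\pi/4,3\pi/4]$ good if $u(e^{\mathrm i\theta-\zeta\ell/N})=0$ for some $\zeta$ with $|\zeta-b|<r/2$. There is $p_0>0$ such that, with probability $1-o(1)$, at least $p_0N$ frequencies are good.*

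*Proof.* Let $f_\theta(\zeta)=\sqrt{\ell/N}\,u(e^{\mathrm i\theta-\zeta\ell/N})$ on $\Re\zeta>0$. Its second moments are locally bounded. By Cauchy's formula and Montel's theorem, these random functions are tight for locally uniform convergence.

Take any sequences $\theta,\theta'\in[\pi/4,3\pi/4]$ with $|\theta-\theta'|\ge N^{-1/2}$. Summing geometric series gives

$$\mathbb Ef_\theta(\zeta)\overline{f_\theta(\zeta')}\to\frac1{\zeta+\bar\zeta'}.$$

The moments $\mathbb Ef_\theta f_\theta$, $\mathbb Ef_\theta f_{\theta'}$ and $\mathbb Ef_\theta\overline{f_{\theta'}}$, at any fixed arguments, are $O(\ell/\sqrt N)$. By Lindeberg's theorem, $(f_\theta,f_{\theta'})$ converges in law to two independent copies of $f(\zeta)=\int_0^\infty e^{-\zeta t}dW_t$, where $W$ is complex Brownian motion.

The function $f_0(\zeta)=(\zeta-b)/(\zeta+1)^2$ is the Laplace transform of an $L^2$ function. It therefore lies in the Cameron–Martin space of $f$, and hence in the support of its law. By Rouché's theorem, every function in some neighborhood of $f_0$ has a zero in $|\zeta-b|<r/2$.

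Let $\chi$ be a continuous $[0,1]$-valued functional supported in this neighborhood, with $\chi(f_0)=1$. The average of $\chi(f_\theta)$ over the grid has mean tending to $\mathbb E\chi(f)>0$ and variance tending to zero. ∎

In the next theorem, $\rho$ and $\gamma$ are the parameters of a class of systems.

**Theorem 2.** *Under the assumptions of Section 2, fix $c,\varepsilon\in(0,1)$ and $A>0$. There is a sequence $\delta_N\to0$ with the following property. Suppose*

$$m+cN\le K\le N,\qquad\sigma\le\rho\le\gamma\le\min\{\rho\sqrt N,\sigma N^A\}.$$

*For every statistic $\tilde E$, possibly randomized and depending on $\rho,\gamma,\sigma$, there is an $h$ with $\|h\|\le\rho$ and $\|h\|_*\le\gamma$ such that*

$$P\big(|\tilde E-E_{m,K}|\le N^{-\varepsilon}\Psi_K(\rho,\gamma,\sigma)\big)\le\delta_N.$$

*Proof.* We take $\varepsilon$ small and prove the statement with $5\varepsilon$. We use the Carbery–Wright inequality [5]: a nonzero real polynomial $f$ of degree at most two in a Gaussian vector satisfies

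$$P(|f|\le t\|f\|_{L^2})\le C\sqrt t. \tag{17}$$

**Step One: A Random System.** Write $\gamma/\sigma=N^a$. Let $b$ be the multiple of $\varepsilon$ in $[a+\varepsilon,a+2\varepsilon)$, and let $r=c\varepsilon/2$. Only finitely many values of $b$ occur. Set

$$\beta=\frac{\gamma}{N\ell},\qquad\nu=\min\{N,\lceil\ell N\rho^2/\gamma^2\rceil\}.$$

Then $\nu\ge\ell$ and $\rho^2/\ell^2\le\beta^2\nu N\le2\rho^2/\ell$.

Let $\Theta$ be a uniformly chosen set of $\nu$ of the $N$ Fourier frequencies. For an array $g=(g_{\theta,d})_{\theta\in\Theta,\,d\ge0}$, define

$$(Fg)_j=\sum_{\theta,d}g_{\theta,d}\,e^{\mathrm ij\theta}e^{-bt_j}\frac{(rt_j)^d}{d!},\qquad t_j=j\ell/N,\quad0\le j<N.$$

Discrete Parseval and $e^{-bt}(rt)^d/d!\le(r/b)^d\le2^{-d}$ give $\|F\|\le2\sqrt N$. Since $\sum_d((rt)^d/d!)^2\le e^{2rt}$, the squared Hilbert–Schmidt norm of $F$ is at most $\nu N$.

Let $\Pi_k$ reverse the first $k$ coordinates and set the others to zero. Take arrays $g,g'$ whose real and imaginary parts are independent standard Gaussians. With $\Theta,g,g'$ independent of $(u,w)$, put

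$$h=\beta\,\Re(\Pi_NFg+\Pi_KFg').$$

Given $\Theta$, this vector is Gaussian, with $\mathbb E\|h\|^2\le4\rho^2/\ell$ and $\mathbb E|h(e^{\mathrm i\omega})|^2\le8\gamma^2/\ell^2$ for every $\omega$. Markov's inequality and the frequency grid used for (3) show that $h$ belongs to the required class with probability $1-o(1)$.

**Step Two: Weakly Excited Directions.** By Lemma 5 and Chebyshev's inequality, with probability $1-o(1)$ at least $p_0\nu/2$ members of $\Theta$ are good. Condition on $(u,\Theta)$, and select a zero $z_\theta=e^{\mathrm i\theta-\zeta_\theta\ell/N}$ for each good member.

Let $e_\theta$ be the unit array supported at frequency $\theta$ and proportional to $(((b-\zeta_\theta)/r)^d)_{d\ge0}$. These arrays are orthonormal, and

$$Fe_\theta=\alpha_\theta(z_\theta^j)_j,\qquad\sqrt3/2\le\alpha_\theta\le1.$$

The variables $\xi_\theta=\Re\langle g,e_\theta\rangle$ are independent standard Gaussians. We can write $h=h^\perp+V\xi$, where $h^\perp$ is independent of $\xi$ and $V$ has columns $v_\theta=\beta\Re(\Pi_NFe_\theta)$.

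Since $u(z_\theta)=0$,

$$\sum_{k\le t}u_{t-k}z_\theta^{N-1-k}=-z_\theta^N\sum_{j=0}^{N-2-t}u_{t+1+j}z_\theta^j.$$

Thus, for real $x$, the vector $TVx$ is a Hankel matrix of $u$ applied to $-\beta\Re F(\sum x_\theta z_\theta^Ne_\theta)$. Also $P_mVx=\beta\Re\,\Pi_mF(\sum x_\theta z_\theta^{N-m}e_\theta)$. It follows that

$$\|TV\|\le2\beta\sqrt N\|u\|_*N^{-(b-r/2)}\le\sigma,\qquad \|P_mV\|\le2\beta\sqrt N\,N^{-(b-r/2)(1-m/N)}. \tag{18}$$

The bound by $\sigma$ holds with overwhelming probability, because $b-r/2\ge a+\varepsilon/2$.

These directions nevertheless affect $E_{m,K}$. Put $\omega_\theta=(z_\theta/|z_\theta|)^{N-K}$ and $x_\theta=\beta\Re\,\Pi_KF(\omega_\theta e_\theta)$. Then $P_Kv_\theta=|z_\theta|^{N-K}x_\theta$. Since $|1-z_\theta^2|$ is bounded below and $K\ge cN$,

$$\|x_\theta\|^2=\beta^2\alpha_\theta^2\Big(\frac12\sum_{j<K}|z_\theta|^{2j}+O(1)\Big)\ge c_1\beta^2N/\ell.$$

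The real coordinate of $g'$ along $\omega_\theta e_\theta$ adds an independent standard Gaussian multiple of $x_\theta$ to $h$. Therefore $\operatorname{var}(v_\theta^TP_Kh)\ge|z_\theta|^{2(N-K)}\|x_\theta\|^4$. Summing over the good frequencies gives

$$\mathbb E\big[\|V^TP_Kh\|^2\mid u,\Theta\big]\ge c_2\ell^2\tau^2,\qquad\tau=\ell^{-4}\rho\gamma N^{-1/2-(b+r/2)(1-\kappa)}.$$

By (17), $\|V^TP_Kh\|\ge2\tau$ with probability $1-o(1)$. On the other hand,

$$(b-r/2)(1-m/N)-(b+r/2)(1-\kappa)\ge bc-r\ge c\varepsilon/2.$$

Hence (6) and (18) give $\|V^T\hat h_m\|\le\tau$ with probability $1-o(1)$. We conclude that

$$P\big(\|V^T(P_Kh-\hat h_m)\|\ge\tau\big)\to1. \tag{19}$$

**Step Three: The Remaining Uncertainty.** Condition on $\mathcal G=(u,\Theta,h^\perp,y)$ and on any randomization used by $\tilde E$. Then $\tilde E$ and $\hat h_m$ are fixed. On the event (18), $\xi$ is Gaussian with covariance

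$$(I+\sigma^{-2}V^TT^TTV)^{-1}\succeq I/2.$$

The error $E_{m,K}$ is a quadratic polynomial in $\xi$ with gradient $2V^T(P_Kh-\hat h_m)$. A quadratic polynomial $f$ of a standard Gaussian vector satisfies $\operatorname{var}f\ge\frac12\mathbb E\|\nabla f\|^2$, by direct calculation. Thus

$$\operatorname{var}(E_{m,K}\mid\mathcal G)\ge\mathbb E\big[\|V^T(P_Kh-\hat h_m)\|^2\mid\mathcal G\big].$$

By (19), the right side is at least $\tau^2/2$ with probability $1-o(1)$. Applying (17) conditionally gives $P(|\tilde E-E_{m,K}|\le\tau/\ell)=o(1)$, uniformly in $\tilde E$.

The random system is independent of $(u,w)$ and lies in the class with probability $1-o(1)$. Since $b+r/2\le a+3\varepsilon$, some deterministic member of the class satisfies

$$P\big(|\tilde E-E_{m,K}|\le N^{-4\varepsilon-1/2}\rho\,\sigma^{1-\kappa}\gamma^\kappa\big)=o(1). \tag{20}$$

This proves the theorem when $r_0=N-K+1\ge N^{1-2\varepsilon}$.

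Otherwise let $N'=\lceil r_0N^\varepsilon\rceil$, so that $N^\varepsilon\le N'\le cN$. Consider systems supported on the last $N'$ taps, and call those taps $h'$. With $K'=N'-r_0+1$,

$$E_{m,K}=\|\hat h_m\|^2+\|P_{K'}h'\|^2.$$

The first term is observed. The first $N'$ inputs and the last $N'$ outputs form a record of type (1) for $h'$. All other data act as independent randomization.

Apply (20) to this record with order zero and gain $\gamma'=\min\{\gamma,\rho\sqrt{N'}\}$, replacing $c$ by $1/2$ and $A$ by $A/\varepsilon$. Since $1-K'/N'\le N^{-\varepsilon}$, we have $(\sigma/\gamma')^{1-K'/N'}\to1$. The resulting threshold is at least

$$\tfrac12N^{-4\varepsilon}\min\{\rho^2,\rho\gamma/\sqrt{N'}\}\ge N^{-5\varepsilon}\Psi_K(\rho,\gamma,\sigma).\qquad∎$$

**Asymptotic Behavior.** Apply Theorem 2 to the midpoint of any interval that covers $E_{m,K}$ with probability at least $1-\alpha$ throughout the class. For some system, its length exceeds $N^{-\varepsilon}\Psi_K$ with probability at least $1-\alpha-o(1)$. In the range of Theorem 2, the minimax gap is therefore $N^{o(1)}\Psi_K$.

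At $K=N$ we have $\Psi_N=\rho^2$, so no uniformly valid bounds improve on the trivial scale by a power of $N$. The last tap, for instance, enters only one output sample. The rate for $K=N$ in [1] thus cannot be uniform over systems of bounded gain, and a uniform polynomial rate requires a horizon $K<N$.

## 6 Order Estimation Problem

The horizon causes no loss in comparing orders, because $E_{m,N}-E_{m,K}=\sum_{k\ge K}h_k^2$ is the same for all $m\le K$. Let $K\le(1-c)N$ be the largest candidate order. As proposed in [1], let $\hat m$ minimize the upper bound. If $\gamma\le N^A\sigma$, Theorem 1 gives

$$\|\hat h_{\hat m}-h\|^2\le\min_{m\le K}\|\hat h_m-h\|^2+2c^{-1/2}N^{2\varepsilon-1/2}\rho\,\sigma^{1-\kappa}\gamma^\kappa$$

with probability at least $1-\delta_N$. This inequality concerns all $N$ taps.

Since the bounds are simultaneous, they also remain valid for any other order chosen from the data. One example is the smallest order whose upper bound meets a prescribed tolerance.

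## 7 Conclusion

For i.i.d. input from rest and white Gaussian noise of known variance, we constructed two-sided bounds on the finite-horizon impulse response error. They need no prior information about the system and cover orders proportional to the record length. For a polynomially bounded ratio of gain to noise and $K-m\ge cN$, their gap has the best possible exponent.

The results concern exponents and worst cases. We have not made $\delta_N$ explicit, and the gap depends on the norms of the whole system. For a fixed system with very small unmodeled energy, or for the subspace error at low order, the bounds of [1] can be narrower. It remains open to identify the factor $N^{o(1)}$, and to obtain a gap that depends only on the unmodeled part.
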